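# How Many Waves Does a Poll Need? Sharp Local Minimax Bounds for Clean Sensing with Follow-Up Tests and Inverse-Cost Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the clean sensing model of polling of Xu, Lai and Khajehnejad, a test of price $c$ returns a distorted version of a binary vote. When the distortion is of order $1/c$, the best plain average under a budget $D$ has mean-squared error of order $D^{-2/3}$. We determine how far this can be improved when a person may be tested again at other prices. We assume that each of the two kinds of error has probability at most a known constant divided by $c$, and we allow arbitrary dependence among one person's answers. For every number $r$ of polling waves, the local asymptotic minimax error is $\Gamma_r^2\ln^2D/(4D)$ with an explicit constant $\Gamma_r$. Here "local" means that the vote shares lie in a small known neighborhood.

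The order $\ln^2D/D$ is that of multilevel Monte Carlo. We show that it cannot be beaten, but that every non-sequential design has a suboptimal constant. A second wave reduces the error by a factor of at least $\kappa=1.5441\ldots$, a third by a further factor of at most $\kappa$, and later waves do not reduce it to first order. If the net distortion is also known to follow its nominal $1/c$ curve to within $\varepsilon/c$, and $\varepsilon\sqrt D\to\infty$, the same results hold with $\ln(\varepsilon\sqrt D)$ in place of $\frac12\ln D$.

**Keywords:** polling, clean sensing, minimax lower bounds, rounds of adaptivity, multilevel Monte Carlo.

## 1 Introduction

A survey can spend its budget on more respondents or on more reliable answers. A telephone call is cheap, but some people conceal their vote in it. A thorough interview is more likely to find the truth, and costs more.

Xu, Lai and Khajehnejad [1] formalized this tradeoff as *clean sensing* and obtained two benchmarks for polling. If the error probabilities are known exactly as functions of the price, the optimized Cramér–Rao bound is of order $1/D$ [1, Theorem 7.2]. If the net distortion decays like $b/c$ and the answers are simply averaged, the best mean-squared error is of order $D^{-2/3}$ [1, Theorem 7.3]. In both cases each person is tested once, and the design is fixed in advance.

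A pollster can also return to a respondent, and can decide whom to return to after seeing the first answers. We therefore ask two questions: 1) how much of the gap between the two benchmarks can follow-up tests close? and 2) how many waves of polling does this take?

To describe the answers, consider one demographic group whose shares of the votes $0$ and $1$ are close to $p_0$ and $p_1$. Suppose that a test of price $c$ returns $y$ wrongly with probability at most $b_y/c$. Put

$$\kappa=\min_{t>0}\frac{e^t-1}{t^2}=1.5441\ldots$$

We prove that the local asymptotic minimax error with $r$ waves is $G_r^2\ln^2D/(4D)$, where:

| Waves | $G_r^2$ |
|---|---|
| one | $\kappa(b_0+b_1)$ |
| two, if $b_y\le\kappa p_y(b_0+b_1)$ for both $y$ | $b_0+b_1$ |
| two, if this condition fails for $y$ | $\big(\sqrt{\kappa p_yb_y}+\sqrt{(1-\kappa p_y)b_{1-y}}\big)^2$ |
| three or more | $\big(\sqrt{p_0b_0}+\sqrt{p_1b_1}\big)^2$ |

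The gain from later waves rests on the fact that few people change their answer between two high prices. The pollster can afford to test those few at a whole range of prices, and so learn exactly how likely each change was to be noticed. We show that weighting by this likelihood is optimal however erratically the answers vary with the price. In fact, three waves with every test paid in full do as well as any number of waves in which only the most expensive test of each person is charged.

Our setting differs from that of [1] in two ways. We allow repeated tests, and we bound each kind of error, whereas the $b/c$ assumption of [1] concerns only their net effect. The results are asymptotic, and our strategies approach their limiting constants slowly.

Section 2 gives the model, and Section 3 discusses earlier work. Section 4 states the main theorem. Section 5 constructs the strategies, and Section 6 proves the lower bounds. The Appendix solves the convex program that defines the constants.

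## 2 Problem Formulation

There are $K$ demographic groups, with weights $\alpha_k>0$ that sum to one. Each group has an unlimited supply of people, and all people are independent. A person has a vote $Z\in\{0,1\}$ and an answer $X(c)\in\{0,1\}$ for every price $c\ge1$. In group $k$, the vote and the jointly measurable process $X$ have an unknown law $P_k$. A *test* of a person at price $c$ costs $c$ and reveals that person's $X(c)$. We want to estimate

$$\theta=\sum_{k=1}^K\alpha_k\theta_k,\qquad \theta_k=P_k(Z=1).$$

We are given numbers $b_{k,y}\ge0$ with $B_k=b_{k,0}+b_{k,1}>0$, nominal shares $p_{k,y}>0$ with $p_{k,0}+p_{k,1}=1$, and a radius $\eta\in(0,1]$. We assume that

$$P_k\big(X(c)=y,\ Z\ne y\big)\le \frac{b_{k,y}}{c}\qquad(c\ge1,\ y=0,1),\tag{1}$$

$$|\theta_k-p_{k,1}|\le\eta.\tag{2}$$

In the notation of [1], the two probabilities in (1) are $\theta_k\beta_k(c)$ and $(1-\theta_k)\gamma_k(c)$. Nothing is assumed about the joint behavior of the answers at different prices.

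We also allow partial knowledge of the net distortion $f_k(c)=E_kX(c)-\theta_k$. Put $d_k=b_{k,1}-b_{k,0}$, and fix a constant $c_*\ge\max\{1,\max_{k,y}b_{k,y}/p_{k,1-y}\}$. We assume that

$$|c\,f_k(c)-d_k|\le\varepsilon\qquad(c\ge c_*).\tag{3}$$

This is a quantitative form of the assumption $f_k(c)=(1+o(1))b_k/c$ of [1]. We take $0<\varepsilon\le b_{\max}:=\max_{k,y}b_{k,y}$. For $\varepsilon=b_{\max}$, condition (3) follows from (1), so the case of no additional knowledge is included.

An *$r$-wave strategy* makes its tests in at most $r$ batches. Each batch may depend on a random seed and on the answers in earlier batches. The total cost must be at most $D$ on every run. The estimate $\hat\theta$ is an arbitrary function of the seed and the answers. We write $r=\infty$ when any finite number of waves is allowed. Since each test costs at least one, this covers all sequential strategies. Define

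$$R_r(D)=\inf_{r\text{-wave strategies}}\ \ \sup_{P_1,\dots,P_K\text{ satisfying (1)–(3)}}E(\hat\theta-\theta)^2 .$$

## 3 Related Works

In [2, 3], the authors introduced multilevel Monte Carlo, which estimates a mean through differences of coupled approximations. Under (1), the variance of such a difference falls at the rate at which its cost grows. This is the critical case of the complexity theorem in [3], and an upper bound of order $\ln^2D/D$ follows from that theorem. We claim no novelty for this order. Our ladder estimator in Section 5.2 is the nested-sample estimator of [4, 6] with randomly shifted levels, and its variance identity appears in [5, 6].

In [7], the authors studied multilevel estimators that are optimal among linear unbiased estimators. In [8], the authors proved lower bounds for Lipschitz quadrature that are sharp up to logarithms. In [9], the authors proved that the rate $n^{-2/3}$ is minimax for derivative estimation from independent noisy evaluations. Our work differs from these in three respects: 1) the observations are binary and arbitrarily dependent within a person; 2) the lower bounds are sharp in the leading constant over all estimators; and 3) the constant is found for each number of waves.

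Adaptive multilevel methods for probabilities were developed in [10, 11]. They refine a sample when an underlying real quantity is near a threshold. A pollster sees no such quantity. Adaptive repeated sampling of a person was studied in [12, 13], and [13] proves gaps between adaptive and preassigned designs. There a person's observations are conditionally independent and identically distributed. In [14], misclassification is corrected by applying an infallible test to a subsample. No test is infallible in our model.

We use several classical tools. Screening by a cheap answer is Neyman's two-phase sampling [15]. Examining a unit further once it shows a rare feature is the idea of adaptive cluster sampling [16]. The weights in Section 5.1 are those of the balance heuristic in multiple importance sampling [17]. The lower bounds use the van Trees inequality [18]. To our knowledge, the worst-case bound of Lemma 5.1 and the optimal constants for two and more waves are new.

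## 4 The Minimax Error for Every Number of Waves

For one group, omit the index $k$ and define

$$G_r=\max_{z\in\mathcal Z_r}\ \Big(\sqrt{b_0z_0}+\sqrt{b_1z_1}\Big),\tag{4}$$

where $z=(z_0,z_1)$ is nonnegative and

$$\begin{aligned}
\mathcal Z_1&=\{z_0+z_1\le\kappa\},\\
\mathcal Z_2&=\{z_0+z_1\le1,\ z_0\le\kappa p_0,\ z_1\le\kappa p_1\},\\
\mathcal Z_r&=\{z_0\le p_0,\ z_1\le p_1\}\qquad(3\le r\le\infty).
\end{aligned}$$

The Appendix shows that (4) gives the values in the table of Section 1. Let $G_{k,r}$ be the value for group $k$, and put

$$\Gamma_r=\sum_{k=1}^K\alpha_kG_{k,r},\qquad \rho=1+\frac{\eta}{\min_{k,y}p_{k,y}} .$$

**Theorem 4.1.** *Fix $K$, the numbers $\alpha_k,b_{k,y},p_{k,y},c_*,\eta$, and $r\in\{1,2,\dots,\infty\}$. Let $D\to\infty$, and let $\varepsilon=\varepsilon(D)\in(0,b_{\max}]$ satisfy $Q:=\varepsilon\sqrt D\to\infty$. Then*

$$(1-o(1))\,\Gamma_r^2\,\frac{\ln^2Q}{D}\ \le\ R_r(D)\ \le\ (\rho+o(1))\,\Gamma_r^2\,\frac{\ln^2Q}{D}.$$

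*For $r\ge3$, the lower bound remains valid if only the most expensive test of each person is charged.*

The upper bound is proved in Section 5 and the lower bound in Section 6. Their constants meet as $\eta\to0$, which is what we mean by the local asymptotic minimax error.

For fixed $\varepsilon$ we have $\ln^2Q\sim\frac14\ln^2D$. Thus knowing the net distortion to any fixed relative accuracy does not change even the leading constant. Knowing it to accuracy $\varepsilon=D^{-\nu}$, with $0<\nu<\frac12$, multiplies the error by $(1-2\nu)^2$. The order $1/D$ of the Cramér–Rao benchmark is unattainable whenever $\varepsilon\sqrt D\to\infty$.

**Corollary 4.2.** *We have $\Gamma_1^2\ge\kappa\Gamma_2^2$ and $\Gamma_3^2\le\Gamma_2^2\le\kappa\Gamma_3^2$. Moreover, $\Gamma_2=\Gamma_3$ if and only if $b_{k,0}/p_{k,0}=b_{k,1}/p_{k,1}$ for every $k$.*

*Proof.* The inequalities follow from $\kappa\mathcal Z_2\subset\mathcal Z_1$ and $\mathcal Z_3\subset\mathcal Z_2\subset\kappa\mathcal Z_3$. The case of equality is settled in the Appendix. ∎

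As an example, take one group in which only those who vote $1$ ever conceal their vote, as in the numerical example of [1]. Then $b_1=0$, and

$$G_1^2=\kappa b_0,\qquad G_2^2=\min\{1,\kappa p_0\}\,b_0,\qquad G_3^2=p_0b_0 .$$

In a tied race these values are in the ratio $1.544:0.772:0.5$, so a fixed design has more than three times the error of a three-wave design. The ratio $G_1^2/G_3^2$ is unbounded as $p_0\to0$.

## 5 Optimal Polling Strategies with Follow-Up Tests

We may assume that every $b_{k,y}$ is positive. Indeed, raising a zero value in (1) while keeping $d_k$ fixed only enlarges the class of laws, and $G_r$ is continuous in $b$. Below, $C$ denotes constants that depend only on $K,\alpha,b,p$.

We first consider one group and one block of prices $a,2a,\dots,qa$, where $q\ge3$ is an integer and $a\ge q^2$. Write $X_j=X(ja)$. Our aim is to estimate

$$EX_q-EX_1=\phi_0+\phi_1,\qquad \phi_y=E\big[(X_q-X_1)\mathbf 1\{X_1=y\}\big].$$

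The variances will be expressed through

$$S_{yy'}=a\sum_{j=1}^{q-1}P(X_1=y,\ X_j=y',\ X_q\ne y').$$

By (1), $P(X_j=y',X_q\ne y')\le b_{y'}/(ja)+B/(qa)$. Summing over $j$ gives

$$S_{0y'}+S_{1y'}\le b_{y'}\ln q+C.\tag{5}$$

Conditions (1) and (2) also give

$$P(X_i\ne X_j)\le\frac{2B}{a\min\{i,j\}},\qquad P(X_1=y)\le\rho p_y+\frac Ba.\tag{6}$$

Each of the next two procedures has an *intensity* $\lambda\ge q^2a$, and we put $A=\lambda/a$.

### 5.1 Tracing the People Who Change Their Answer

Let

$$n_j=\Big\lceil\frac{A}{j(j+1)}\Big\rceil\quad(2\le j<q),\qquad n_q=\Big\lceil\frac Aq\Big\rceil .$$

For each $j=2,\dots,q$, take $n_j$ new people and observe their answers $X_1$ and $X_j$. If the two differ, *trace* the person: observe all of $X_1,\dots,X_q$ and compute

$$W=\sum_{i=2}^q n_i\mathbf 1\{X_i\ne X_1\},\qquad U_y=\frac{(X_q-X_1)\mathbf 1\{X_1=y\}}{W}.$$

For a person who is not traced, set $U_y=0$. Let $\hat\phi_y$ be the sum of $U_y$ over all the people.

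This *unscreened* procedure takes two waves and yields both $\hat\phi_0$ and $\hat\phi_1$. The procedure *screened for $y$* takes three waves. It observes $X_1$ first, continues only if $X_1=y$, and yields only $\hat\phi_y$.

**Lemma 5.1.** *The estimator $\hat\phi_y$ is unbiased for $\phi_y$. For $\omega_0,\omega_1\in[0,1]$,*

$$\operatorname{Var}(\omega_0\hat\phi_0+\omega_1\hat\phi_1)\le\frac{\omega_0^2S_{00}+\omega_1^2S_{11}+C}{\lambda}.$$

*The expected cost is at most $\lambda(\ln q+C)$ without screening, and at most $\lambda(\rho p_y\ln q+C)$ with screening for $y$.*

*Proof.* Regard $W$ as a function of a person's answers, whether or not they are observed. Let $\mathcal E$ be the event $\{X_1=y,\ X_q\ne y\}$. On this event $W\ge n_q>0$. Hence

$$E\hat\phi_y=\sum_{j=2}^qn_jE\Big[\mathbf 1\{X_j\ne X_1\}\frac{X_q-X_1}{W};\ \mathcal E\Big]=E[X_q-X_1;\ \mathcal E]=\phi_y .$$

The same computation shows that the sum of $EU_y^2$ over all the people is $E[1/W;\ \mathcal E]$.

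On $\mathcal E$, let $M$ be the number of indices $j\in\{1,\dots,q-1\}$ with $X_j=y$. The sum defining $W$ contains $n_q$, and omits exactly $M-1$ of the nonincreasing numbers $n_2,\dots,n_{q-1}$. It is smallest when the first $M-1$ are omitted. Therefore

$$W\ \ge\ \sum_{j=M+1}^{q-1}\frac{A}{j(j+1)}+\frac Aq=\frac{A}{M+1}.\tag{7}$$

Since $E[M;\mathcal E]=S_{yy}/a$ and $P(\mathcal E)\le2B/a$, we obtain $E[1/W;\mathcal E]\le(S_{yy}+2B)/\lambda$. People are independent, and $U_0U_1=0$ for each person. This proves the variance bound.

There are at most $A/2+q\le A$ people, so the tests at price $a$ cost at most $\lambda$. The second tests cost

$$\sum_{j=2}^qn_j\,ja\le\lambda\Big(\sum_{j=2}^{q-1}\frac1{j+1}+1\Big)+q^2a\le\lambda(\ln q+2).$$

By (6), a person is traced with probability at most $2B/a$, at a cost of at most $q^2a$. The expected cost of tracing is thus at most $2Bq^2A\le2B\lambda$. Screening multiplies the expected cost of the second tests by $P(X_1=y)$, and the last claim follows from (6) and $\ln q\le a$. ∎

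Inequality (7) is the reason no assumption on dependence is needed. Among people who give their initial answer at a given number of prices, the hardest to notice is the one who changes it only once.

### 5.2 A Ladder of Prices Fixed in Advance

Let $t=1.5936\ldots$ attain the minimum defining $\kappa$, so that $e^t-1=\kappa t^2$. Draw a shift $u$ uniformly from $[0,1)$, and put $x_\ell=e^{(\ell-1+u)t}$ for $\ell\ge1$. Let $m$ be the first index with $x_m\ge q$. Define $j_0=1$ and

$$j_\ell=\min\{\lfloor x_\ell\rfloor,q\},\qquad N_\ell=\lceil\kappa tA/x_\ell\rceil\qquad(1\le\ell\le m).$$

Take $N_1$ new people. Observe $X_1$ for all of them, and $X_{j_\ell}$ for the first $N_\ell$ of them.

The *unscreened* ladder does this in one wave and uses $F_j=X_j-X_1$. The ladder *screened for $y$* takes two waves. It makes the later tests only when $X_1=y$, and uses $F_j=(X_j-X_1)\mathbf 1\{X_1=y\}$. In both cases the estimator is

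$$\tilde\phi=\sum_{\ell=1}^m\frac1{N_\ell}\sum_{i=1}^{N_\ell}\Big(F^{(i)}_{j_\ell}-F^{(i)}_{j_{\ell-1}}\Big),$$

where $i$ indexes the people.

**Lemma 5.2.** *The unscreened ladder is unbiased for $\phi_0+\phi_1$, has variance at most $(B\ln q+C)/\lambda$, and costs at most $\lambda(\kappa\ln q+C)$. The ladder screened for $y$ is unbiased for $\phi_y$, has variance at most $(S_{y0}+S_{y1}+C)/\lambda$, and has expected cost at most $\lambda(\rho\kappa p_y\ln q+C)$. The cost bounds hold for every value of $u$.*

*Proof.* Condition on $u$. The expectation telescopes to $EF_q$, which proves unbiasedness. Put

$$v_j=\operatorname{Var}(F_q-F_j)\ \le\ w_j=E(F_q-F_j)^2\ \le\ \frac{2B}{ja}.$$

For $\ell\le\ell'$, the covariance of the $\ell$-th and $\ell'$-th averages is the covariance of their summands divided by $N_\ell$. Hence

$$\operatorname{Var}(\tilde\phi\mid u)=\sum_{\ell=1}^m\frac{v_{j_{\ell-1}}-v_{j_\ell}}{N_\ell}=\frac{v_1}{N_1}+\sum_{\ell=1}^{m-1}v_{j_\ell}\Big(\frac1{N_{\ell+1}}-\frac1{N_\ell}\Big).$$

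The definition of $N_\ell$ gives

$$0\le\frac1{N_{\ell+1}}-\frac1{N_\ell}\le\frac{tx_\ell}{A}+\Big(\frac{x_\ell}{\kappa tA}\Big)^2 .$$

We have $v_1/N_1\le C/\lambda$. For $\ell<m$ we have $w_{j_\ell}\le4B/(ax_\ell)$, and $\sum_{\ell<m}x_\ell\le Cq$. So the squared terms contribute at most $Cq/(aA^2)\le C/\lambda$.

Now average over $u$. The ranges of the $x_\ell$ partition $[1,\infty)$, and $dx_\ell=tx_\ell\,du$. Since the conditional mean does not depend on $u$,

$$\operatorname{Var}\tilde\phi\le\frac1A\int_1^qw_{\lfloor x\rfloor}\,dx+\frac C\lambda=\frac1\lambda\Big(a\sum_{j=1}^{q-1}w_j+C\Big).$$

With screening, $a\sum_jw_j=S_{y0}+S_{y1}$. Without screening it is the sum of all four $S_{yy'}$, and (5) applies.

The tests at price $a$ cost at most $C\lambda$. Since $m\le2+(\ln q)/t$, the other tests cost at most

$$\sum_{\ell=1}^m(\kappa t\lambda+j_\ell a)\le\lambda(\kappa\ln q+C).$$

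Screening multiplies the expectation of this part by $P(X_1=y)$, which is bounded in (6). ∎

### 5.3 Combining the Procedures

**Lemma 5.3.** *Let $r\in\{1,2,3\}$, $a\ge q^2$, and $\lambda\ge Cq^2a$ with $C$ sufficiently large. There is an $r$-wave unbiased estimator of $EX_q-EX_1$ with*

$$\text{variance}\le\frac{G_r\ln q+C}{\lambda},\qquad\text{expected cost}\le\lambda(\rho G_r\ln q+C).$$

*The cost bound also holds conditionally on the shift.*

*Proof.* For $r=1$, use the unscreened ladder with intensity $\lambda\sqrt{B/\kappa}$. For $r=3$, use tracing screened for $y$ with intensity $\lambda\sqrt{b_y/p_y}$, on separate people for $y=0$ and $y=1$, and add the two estimates. For $r=2$ with $b_y\le\kappa p_yB$ for both $y$, use unscreened tracing with intensity $\lambda\sqrt B$. In these cases the bounds follow directly from Lemmas 5.1 and 5.2 and inequality (5).

In the remaining case $r=2$ and, by symmetry, $b_0>\kappa p_0B$. Put

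$$z_0=\kappa p_0,\qquad z_1=1-z_0,\qquad \Lambda_y=\sqrt{b_y/z_y}.$$

Then $\Lambda_0>\sqrt B>\Lambda_1$, and

$$G_2=\frac{b_0}{\Lambda_0}+\frac{b_1}{\Lambda_1}=z_0\Lambda_0+z_1\Lambda_1 .$$

Run unscreened tracing with intensity $\lambda\Lambda_1$. In the same two waves, on other people, run the ladder screened for $0$ with intensity $\lambda(\Lambda_0-\Lambda_1)$. With $\omega=\Lambda_1/\Lambda_0$, output

$$\omega\hat\phi_0+(1-\omega)\tilde\phi+\hat\phi_1 .$$

This estimator is unbiased. Apart from an additive $C$, its variance multiplied by $\lambda$ is at most

$$\begin{aligned}
\frac{\omega^2S_{00}+S_{11}}{\Lambda_1}+\frac{(1-\omega)^2(S_{00}+S_{01})}{\Lambda_0-\Lambda_1}
&=\frac{S_{00}}{\Lambda_0}+\frac{S_{11}}{\Lambda_1}+\frac{(1-\omega)S_{01}}{\Lambda_0}\\
&\le\frac{S_{00}}{\Lambda_0}+\frac{S_{01}+S_{11}}{\Lambda_1}.
\end{aligned}$$

By (5), the right side is at most $G_2\ln q+C$. In the bound on the expected cost, the coefficient of $\lambda\ln q$ is $\Lambda_1+\rho z_0(\Lambda_0-\Lambda_1)\le\rho G_2$. ∎

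The term $S_{01}$ comes from people who change their answer and then change it back. A screened ladder has no wave left in which to recognize them. They do no harm in the worst case, because their errors use up the same allowance $b_1$ as the more damaging term $S_{11}$.

*Proof of the upper bound in Theorem 4.1.* It suffices to treat $r\le3$. Fix $q\ge3$ and $\zeta\in(0,\frac12)$. Put $L=\lceil\ln Q/\ln q\rceil$ and $a_i=q^{i+2}$, so that $Q\le a_L\le q^3Q$. We have

$$\theta_k=E_kX(a_0)+\sum_{i=0}^{L-1}\big(E_kX(qa_i)-E_kX(a_i)\big)-f_k(a_L).$$

Estimate the first term by an average over $\lfloor\zeta D/(Kq^2)\rfloor$ people. Replace $f_k(a_L)$ by $d_k/a_L$. Estimate each difference by Lemma 5.3 with $\alpha_k\lambda$ in place of $\lambda$, where

$$\lambda=\frac{(1-2\zeta)D}{L(\rho\Gamma_r\ln q+C)}$$

and $C$ is the constant in that lemma. Since $Q\le b_{\max}\sqrt D$, we have $\lambda/a_L\to\infty$, so the lemma applies for large $D$. All these procedures use different people and independent shifts, and they run in parallel in the same $r$ waves.

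By (3), the resulting estimate $\sum_k\alpha_k\hat\theta_k$ has bias at most $\varepsilon/a_L\le D^{-1/2}$ for large $D$. Its mean-squared error is therefore at most

$$\frac{L(\Gamma_r\ln q+C)}{\lambda}+O\Big(\frac1D\Big)
=\frac{(\Gamma_r+C/\ln q)(\rho\Gamma_r+C/\ln q)+o(1)}{1-2\zeta}\cdot\frac{\ln^2Q}{D}.$$

It remains to enforce the budget on every run. Given the shifts, the amounts spent on different people are independent. Each is at most some $c_{\max}=O(\sqrt D)$, and their sum has mean at most $(1-\zeta)D$. The sum thus has variance at most $c_{\max}D$. By Bernstein's inequality, it exceeds $D$ with probability at most

$$\exp\big(-\zeta^2D/(3c_{\max})\big)=o(1/D).$$

If a wave would exceed the budget, stop before it and output $\frac12$. This adds $o(1/D)$ to the mean-squared error. Letting $D\to\infty$, and then $q\to\infty$ and $\zeta\to0$, completes the proof. ∎

The strategy allots to group $k$ a budget asymptotically proportional to $\alpha_kG_{k,r}$, and spreads it evenly over the logarithmic scale of prices up to about $Q$. By comparison, the optimal plain average of [1] uses one price of order $D^{1/3}$ in each group.

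## 6 Lower Bounds for All Polling Strategies

We construct a one-parameter family of laws along which $\theta$ has slope $(1-o(1))\Gamma_r\ln Q$. We then show that an $r$-wave strategy collects at most $1+o(1)$ units of Fisher information per unit of cost.

### 6.1 A Least Favorable Population

Put

$$a=\ln Q,\qquad H=\frac{Q}{\ln Q},\qquad \delta=\sqrt{\frac{\ln Q}{D}} .$$

For large $D$ we have $c_*<a<H$. Also $\delta H=\varepsilon/\sqrt{\ln Q}$, which is both $o(\varepsilon)$ and $o(1)$.

The same parameter $\xi\in[-\delta,\delta]$ is used in all groups. We describe one group, and let $z$ be a maximizer of (4) for it.

A person has an initial answer $Y$, with $P(Y=y)=p_y$, and a threshold $T\in(a,\infty]$. On $\{Y=y\}$, the finite values of $T$ have the subprobability density

$$g_y(x)=\frac{b_y}{x^2}-\sqrt{b_yz_y}\,\big(\delta-(-1)^y\xi\big)\frac{\mathbf 1\{x\le H\}}{x},\qquad x>a.$$

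The rest of the mass $p_y$ is placed at $T=\infty$. We set $g_y=0$ on $(0,a]$. Since $\delta H\to0$, uniformly in $x>a$ and $\xi$,

$$(1-o(1))\frac{b_y}{x^2}\le g_y(x)\le\frac{b_y}{x^2}.\tag{8}$$

In particular $P(T<\infty)\le B/a\to0$, and the law is well defined for large $D$.

The vote is $Z=Y$ if $T=\infty$, and $Z=1-Y$ otherwise. For $c\ge a$, the answer is $X(c)=Y$ if $c<T$, and $X(c)=1-Y$ if $c\ge T$. Thus a person with a finite threshold conceals the vote until the price reaches $T$.

For $c<a$ we add noise that does not depend on $\xi$, in order to satisfy (3). Let $V$ be uniform on $[0,1]$ and independent of $(Y,T)$. Set $X(c)=1-Y$ if $V<h_Y(c)$, and $X(c)=Y$ otherwise, where

$$h_y(c)=\frac{b_{1-y}}{p_y}\Big(\frac1{\max\{c,c_*\}}-\frac1a\Big)\in[0,1].$$

**Lemma 6.1.** *For large $D$, these laws satisfy (1)–(3) for all $|\xi|\le\delta$. Moreover, $\theta$ is an affine function of $\xi$ with slope $\Gamma_r\ln(H/a)$.*

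*Proof.* For $c\ge a$, the probability in (1) is

$$\tau_y(c)=\int_c^\infty g_y=\frac{b_y}c-\sqrt{b_yz_y}\,\big(\delta-(-1)^y\xi\big)\ln^+\frac Hc .$$

Hence $0\le b_y-c\tau_y(c)\le C\delta H=o(\varepsilon)$. Since $f(c)=\tau_1(c)-\tau_0(c)$, conditions (1) and (3) hold for these prices.

For $c<a$, the probability in (1) is at most $\tau_y(a)+p_{1-y}h_{1-y}(c)\le b_y/c$. For $c_*\le c<a$ we have

$$f(c)=f(a)+p_0h_0(c)-p_1h_1(c)=f(a)+d\Big(\frac1c-\frac1a\Big).$$

So $|cf(c)-d|\le|af(a)-d|$, which gives (3).

Finally, the vote share of the group is $p_1+\tau_0(a)-\tau_1(a)$. It is within $B/a$ of $p_1$, which gives (2), and its slope in $\xi$ is $G_r\ln(H/a)$. ∎

### 6.2 Fisher Information per Unit of Cost

A dot denotes the derivative in $\xi$.

**Lemma 6.2.** *Condition on $V$, on $Y=y$, and on $T>s$, where $s\ge0$. The following bounds hold for the conditional Fisher information about $\xi$, with $o(1)$ uniform in $\xi$, $s$ and the choice of prices.*

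1. *For $c>s$, learning whether $T\le c$, and the value of $T$ if so, has information at most $(z_y/p_y+o(1))(c-s)$.*
2. *The answers at a fixed list of prices $c_1,\dots,c_n$ have information at most $(z_y/(\kappa p_y)+o(1))\sum_ic_i$.*

*Proof.* If $b_y=0$, the information is zero, so let $b_y>0$. Write $g=g_y$, and put

$$\sigma=P(Y=y,\ T>s)=p_y-O(1/a),\qquad \mu=\dot\sigma/\sigma .$$

The conditional density of $T$ at a finite $x>s$ is $g/\sigma$, and its derivative is $(\dot g-\mu g)/\sigma$. We have $|\dot g(x)|=\sqrt{b_yz_y}/x$ on $(a,H]$, and $\dot g=0$ elsewhere. Hence $|\mu|\le C\ln^+(s/a)\le Cs/a$. Together with (8), this gives

$$\frac{\dot g(x)^2}{g(x)}\le z_y+o(1),\qquad \mu^2g(x)\le\frac{C}{a^2}\qquad\big(x>\max\{s,a\}\big).\tag{9}$$

In either experiment, let $I$ be the contribution to the information from the outcomes in which the threshold is reached. In the first experiment, (9) gives

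$$I=\frac1\sigma\int_{(s,c]\cap(a,\infty)}\Big(\frac{\dot g}{\sqrt g}-\mu\sqrt g\Big)^2\le\Big(\frac{z_y}{p_y}+o(1)\Big)(c-s).$$

In the second experiment, the answers at prices up to $c_0=\max\{s,a\}$ are already determined. We may therefore assume that $c_0<c_1<\dots<c_n$. The outcomes that count toward $I$ are $T\in J_i=(c_{i-1},c_i]$, and

$$I=\frac1\sigma\sum_{i=1}^n\Bigg(\frac{\int_{J_i}\dot g}{\sqrt{\int_{J_i}g}}-\mu\sqrt{\int_{J_i}g}\Bigg)^2 .$$

If $J_i$ does not meet $(a,H]$, then $\int_{J_i}\dot g=0$. Otherwise write the intersection as $(xe^{-v},x]$, with $x\le c_i$ and $v>0$. By (8) and the definition of $\kappa$,

$$\frac{\big(\int_{J_i}\dot g\big)^2}{\int_{J_i}g}\le(1+o(1))\frac{b_yz_yv^2}{b_y(e^v-1)/x}\le(1+o(1))\frac{z_yc_i}{\kappa}.$$

By (9), $\mu^2\int_{J_i}g\le Cc_i/a^2$. Thus $I\le(z_y/(\kappa p_y)+o(1))\sum_ic_i$.

Each experiment has one more outcome, in which the threshold is not reached. Its conditional probability is $1-w$ with $w=O(1/a)$. The Cauchy–Schwarz inequality gives $\dot w^2\le wI$. This outcome therefore contributes at most $wI/(1-w)=o(1)\,I$. ∎

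The law of $(Y,V)$ does not depend on $\xi$. For a person who has not been tested, we may therefore reveal $(Y,V)$ along with the observation, and average Lemma 6.2 over $y$ with $s=0$. Up to $o(1)$, the information per unit of cost is bounded as follows.

| Observation | Untested person | Person known to have $Y=y$, $T>s$ |
|---|---|---|
| *full* (part 1) | $z_0+z_1$ | $z_y/p_y$ |
| *listed answers* (part 2) | $(z_0+z_1)/\kappa$ | $z_y/(\kappa p_y)$ |

These four entries correspond to the four procedures of Section 5: tracing and the ladder, each without and with screening.

### 6.3 From Information to Mean-Squared Error

We use the van Trees inequality [18] with the prior density $\delta^{-1}\cos^2(\pi\xi/(2\delta))$. It takes the following form. Suppose that the likelihood ratio with respect to $\xi=0$ is continuously differentiable on $[-\delta,\delta]$, bounded away from zero, and has a bounded derivative. If the Fisher information is at most $I_*$ on this interval, and $\theta$ is affine in $\xi$, then every estimator satisfies

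$$\sup_{|\xi|\le\delta}E_\xi(\hat\theta-\theta)^2\ge\frac{\dot\theta^{\,2}}{I_*+\pi^2/\delta^2}.\tag{10}$$

*Proof of the lower bound in Theorem 4.1.* Fix a strategy. We enlarge its record, which includes the seed, without changing its decisions. After each wave we add $(Y,V)$ for every person tested. In a wave that we declare *full*, we also add the value of $T$ whenever it is at most the highest price used so far on that person. These data determine all of that person's observed answers.

Given the record of any sequence of full waves, different people are independent. Each person is untested, or has a known threshold, or is known to have $Y=y$ and $T>s$, where $s$ is the highest price used on that person so far. A person with a known threshold gives no further information.

- **One wave.** We declare no wave full. Every person is untested, and the information per unit of cost is at most $(z_0+z_1)/\kappa+o(1)\le1+o(1)$.
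- **Two waves.** We declare the first wave full. Its information per unit of cost is at most $z_0+z_1+o(1)\le1+o(1)$. The second wave falls under the second row of the table, and both entries there are at most one because $z\in\mathcal Z_2$.
- **Three or more waves.** We declare every wave full. Both entries of the first row are at most one because $z_y\le p_y$. Raising a person's highest price from $s$ to $c$ gives information at most $(1+o(1))(c-s)$. These increments add up to the highest price used on that person, so the bound holds even if only that test is charged.

The score of the whole record is the sum of the conditional scores of the waves, and these are orthogonal. In every case, the Fisher information of the record is therefore at most $(1+o(1))D$.

The likelihood ratio of the record is a product over at most $D$ tested people. Each factor is a ratio of values of $g_y$, or a ratio of probabilities of an event concerning $(Y,T)$. It is affine in $\xi$ and, by (8), lies in $[\frac12,2]$ for large $D$. So (10) applies.

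Finally, $\pi^2/\delta^2=\pi^2D/\ln Q=o(D)$ and $\ln(H/a)=\ln Q-2\ln\ln Q$. Lemma 6.1 and inequality (10) give

$$R_r(D)\ge\frac{\Gamma_r^2\ln^2(H/a)}{(1+o(1))D}=(1-o(1))\,\Gamma_r^2\,\frac{\ln^2Q}{D}.\qquad∎$$

## 7 Appendix: Solution of the Convex Program (4)

The objective is concave and nondecreasing in each variable. For $r\ge3$, it is therefore maximized at $z=(p_0,p_1)$.

On the set $z_0+z_1\le s$, with $s>0$, the Cauchy–Schwarz inequality shows that the maximum is $\sqrt{sB}$, attained only at $z_y=sb_y/B$. Taking $s=\kappa$ gives $G_1^2=\kappa B$.

Now let $r=2$. Since $\kappa p_0+\kappa p_1>1$, every feasible point can be increased to a feasible point with $z_0+z_1=1$. On this line the feasible values of $z_0$ form the interval

$$\mathcal I=[1-\kappa p_1,\ \kappa p_0]\cap[0,1].$$

The objective is strictly increasing in $z_0$ up to $b_0/B$, and strictly decreasing after it. Its unique maximizer on $\mathcal I$ is thus the point nearest to $b_0/B$.

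If $b_y\le\kappa p_yB$ for both $y$, this point is $b_0/B$ itself, and $G_2^2=B$. Otherwise the condition fails for exactly one $y$, and the maximizer is $z_y=\kappa p_y$, $z_{1-y}=1-\kappa p_y$. This gives the table in Section 1.

The point $z_0=p_0$, at which the objective equals $G_3$, lies in the interior of $\mathcal I$. Hence $G_2=G_3$ exactly when $b_0/B=p_0$, that is, when $b_0/p_0=b_1/p_1$. Applying this to each group completes the proof of Corollary 4.2.
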